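\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\opts}{\operatorname{opt_{std}}}
\newcommand{\optb}{\operatorname{opt_{bandit}}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}

\title{Bandit feedback for linear functions on prescribed inputs, and a logarithmic bound on critical numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bandit model of mistake-bounded online learning, the learner finds out only whether each guess is right. The lower bound of Long and Geneson on the price of this feedback uses linear functions over a finite field. Their adversary selects each input by a second moment argument and answers \emph{no} in every round. We ask when the adversary can still answer \emph{no} in every round if it has no control over the inputs.

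Let $q=p^s$ with $p$ prime and $s\ge 2$. We prove that it can do so on every sequence of inputs in $\F_q^n$ that is a union of at most $p^{\lfloor s/2\rfloor}-1$ linearly independent sets, whatever the dimension $n$. For fixed $p$ this number has order $\sqrt q$. The best earlier bound that we know of has order $\log q$, and no bound of order larger than $q/\log q$ is possible.

As a consequence, for every prime power $q$, the largest critical number of a set of vectors over $\F_q$ that is a union of $k$ independent sets is between $\lceil\log_q(k+1)\rceil$ and $2\lceil\log_q(k+1)\rceil$. The classical upper bound is $k$. For fields of fixed characteristic, we also obtain exponential improvements for irredundant hyperplane covers and for the Alon--Tarsi nowhere-zero theorem with several matrices.
\end{abstract}

\noindent{\bf Keywords}: online learning, bandit feedback, mistake-bound model, hyperplane covers, critical problem, polynomial method

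\section{Introduction}

The \emph{standard model} and the \emph{bandit model} \cite{almw,al} extend the mistake-bound model of Littlestone \cite{ls} to a family $F$ of functions from a set $X$ to a finite set $Y$. In round $t$ the learner sees an input $x_t\in X$ and guesses its label. The adversary then reveals the label in the standard model, and only says \emph{yes} or \emph{no} in the bandit model. All of its answers must be consistent with some member of $F$. Learners in this paper are deterministic, and $\opts(F)$ and $\optb(F)$ denote the numbers of mistakes under optimal play.

Long \cite{long} showed that $\optb(F)/\opts(F)$ is at most $(1+o(1))|Y|\ln|Y|$. His lower bound, whose proof was repaired by Geneson \cite{gen}, uses the family $F_L(q,n)$ of functions $x\mapsto a\cdot x$ from $\F_q^n$ to $\F_q$. For prime $q$ and $n\ge3$, the adversary answers \emph{no} for $\Omega(nq\ln q)$ rounds in a row. It does this by choosing an input on which the remaining functions are split almost evenly, and it finds that input with Chebyshev's inequality. Later results on the worst-case price of bandit feedback appear in \cite{gt,fhmm}.

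That argument needs the adversary to choose the inputs. Suppose instead that a sequence $\x=(x_1,\dots,x_m)$ of nonzero vectors in $\F_q^n$ is prescribed and known to both players, as in \cite{bkm}. Write $\opts(\x)$ and $\optb(\x)$ for the optimal numbers of mistakes for $F_L(q,n)$ on this sequence. In the standard model, $\opts(\x)$ is the rank of $\x$, so every guess can be made wrong exactly when the inputs are independent. In the bandit model, $\optb(\x)=m$ exactly when for all guesses $y_1,\dots,y_m$ there is an $a$ with $a\cdot x_t\neq y_t$ for all $t$. In other words, no choice of affine hyperplanes with normals $x_1,\dots,x_m$ covers $\F_q^n$.

For a subspace $W$, let $\x(W)$ be the number of indices $t$ with $x_t\in W$. The \emph{density} of $\x$ is the maximum of $\x(W)/\dim W$ over $W\ne0$. By the matroid partition theorem \cite{edm}, $\x$ is a union of $k$ independent sets if and only if its density is at most $k$. Let $\kappa(q)$ be the supremum of the numbers $\kappa$ such that $\optb(\x)=m$ for all sequences of density at most $\kappa$, in all dimensions. A random $a$ agrees with $m/q$ guesses on average, and this is unbounded as $n$ grows. There is also no bound on the number of other guesses that a given guess depends on. So neither the union bound nor the local lemma applies directly.

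This question has a long history outside of learning theory. Alon and Tarsi \cite{at} proved that if $q$ is not prime, then for any two bases of $\F_q^n$ some linear function is nonzero on all of their vectors. Nagy and Pach \cite{np} proved the same for large primes. The problem for more than two bases is studied in \cite{npt1,npt2,jaf}. Nagy, Pach and Tomon \cite{npt2} showed that if $m$ cosets cover an abelian group irredundantly (no coset can be omitted), then the intersection of the corresponding subgroups has index $2^{O(m)}$. This gives $\kappa(q)=\Omega(\log q)$, which is the best order of growth that we know of in fixed characteristic. The related additive basis conjecture, which concerns prime fields, was recently proved \cite{abc}. Our main result is the following.

\begin{thm}\label{main}
Let $q$ and $Q>1$ be powers of the same prime with $Q^2\le q$. Let $x_1,\dots,x_m$ be nonzero vectors in $\F_q^n$ such that
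\[
\x(W)\le (Q-1)(\dim W+1)
\]
for every subspace $W$. Then for any sets $B_1,\dots,B_m\subseteq\F_q$ of size at most $q/Q^2$, there is an $a\in\F_q^n$ with $a\cdot x_t\notin B_t$ for all $t$. In particular, $\optb(\x)=m$.
\end{thm}

Together with a classical example, this shows that for $q=p^s$ with $p$ prime and $s\ge2$,
\begin{equation}\label{kappa}
p^{\lfloor s/2\rfloor}-1\le\kappa(q)<\frac{2q}{s+1}.
\end{equation}
Thus $\kappa(q)$ grows like a power of $q$ when $q$ is not prime. We do not determine the exponent, and Theorem \ref{main} does not apply when $q$ is prime.

The next result holds over all finite fields, including prime fields. The \emph{critical number} of a set of nonzero vectors in $\F_q^n$ is the least $c$ such that some linear map $\F_q^n\to\F_q^c$ is nonzero on each of them. Finding it is the critical problem of Crapo and Rota \cite{cr}, which includes problems on graph colorings, nowhere-zero flows and linear codes. See \cite{kung} for a survey. A union of $k$ independent sets has critical number at most $k$, since one coordinate of the map can be devoted to each set. A logarithmic bound is known when every restriction of the set has a small cocircuit \cite{ox}, but bounded density does not force small cocircuits. We show that bounded density alone is enough.

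\begin{thm}\label{crit}
For every prime power $q$ and every $k\ge1$, the maximum critical number of a union of $k$ independent sets of vectors over $\F_q$ is at least $\lceil\log_q(k+1)\rceil$ and at most $2\lceil\log_q(k+1)\rceil$.
\end{thm}

In Section \ref{s:proof} we prove Theorem \ref{main}. As in \cite{at}, we use the polynomial method and a Frobenius power. The new step is to take two copies of the variables, and to let each input choose which copy to use. A Koszul homology computation shows that some choice works. The computation loses one unit at each step of a chain of subspaces, and gains one unit for each dimension. With two copies of the variables, each step has dimension at least two. In Section \ref{s:cons} we deduce Theorem \ref{crit}, bounds on $\optb(\x)$ for every sequence $\x$, and the results on covers and matrices.

\section{Proof of the main result}\label{s:proof}

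In this section $K$ is a field of characteristic $p>0$, and $Q>1$ is a power of $p$. Let $V$ be a vector space over $K$ of finite dimension $N$, and let $S=\Sym(V)$ be the polynomial ring whose space of linear forms is $V$. For a subspace $W\subseteq V$, let $I_W$ be the ideal generated by $W$. If the variables include a basis of $W$, then $I_W^h$ is spanned by the monomials with at least $h$ factors from that basis.

Let $E=(U_1,\dots,U_m)$ be a list of nonzero subspaces of $V$, with repetitions allowed. Define
\[
P(E)=I_{U_1}\cdots I_{U_m},\qquad E(W)=|\{t:U_t\subseteq W\}|,
\]
where $P(E)=S$ if $m=0$. A \emph{flat} of $E$ is a sum of some of the $U_t$, possibly the empty sum. The list $E/W$ consists of the images in $V/W$ of those $U_t$ that are not contained in $W$. Thus $P(E/W)$ is an ideal of $\Sym(V/W)=S/I_W$, and $(E/W)(G/W)=E(G)-E(W)$ for $G\supseteq W$.

We will use the following lemma of Conca and Herzog. Both sides of the identity commute with field extensions, so it does not matter whether $K$ is infinite.

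\begin{lem}\label{ch}
\cite[Lemma 3.2]{ch} We have $P(E)=\bigcap_A\big(\sum_{t\in A}I_{U_t}\big)^{|A|}$, where $A$ ranges over the nonempty subsets of $\{1,\dots,m\}$.
\end{lem}

Since $P(E)\subseteq I_W^{E(W)}$ for every subspace $W$, the lemma gives
\begin{equation}\label{dec}
P(E)=\bigcap_W I_W^{E(W)},
\end{equation}
where $W$ may range over the flats of $E$ or over all subspaces of $V$. We use this to describe the effect of adding one subspace to the list.

\begin{lem}\label{filt}
Let $m\ge1$ and $E'=(U_1,\dots,U_{m-1})$. Let $W_1,\dots,W_b$ be the flats of $E$ that contain $U_m$, in order of nondecreasing dimension. There are homogeneous ideals
\[
P(E')=P_0\supseteq P_1\supseteq\dots\supseteq P_b=P(E)
\]
such that each graded $S$-module $P_{i-1}/P_i$ is a direct sum of finitely many copies of $P(E/W_i)$, possibly none, with all degrees raised by $E(W_i)-1$.
\end{lem}

\begin{proof}
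Define $P_0=P(E')$ and $P_i=P_{i-1}\cap I_{W_i}^{E(W_i)}$. If a subspace $G$ does not contain $U_m$, then $E(G)=E'(G)$. So $P_b=P(E)$ by \eqref{dec}.

Fix $i$, and let $W=W_i$ and $h=E(W)-1=E'(W)$. Then $P_{i-1}\subseteq I_W^h$. Choose a complement $C$ of $W$ in $V$, so that $S=\Sym(W)\otimes\Sym(C)$, and identify $C$ with $V/W$. For $g\in I_W^h$, let $\ini(g)$ be the component of $g$ in $\Sym^h(W)\otimes\Sym(C)$. The map $\ini$ preserves degrees and has kernel $I_W^{h+1}$. It is $S$-linear if $S$ acts on the second factor through $S/I_W$. Hence $P_{i-1}/P_i\cong\ini(P_{i-1})$. It suffices to prove that
\[
\ini(P_{i-1})=Z\otimes P(E/W),\qquad\text{where}\quad Z=\Sym^h(W)\cap\bigcap_{G\subsetneq W}I_G^{E(G)}.
\]

First, let $g\in P_{i-1}$. Suppose that $G\subsetneq W$, and let $G'$ be the sum of the $U_t$ that lie in $G$. Then $G'$ is a flat with $E(G')=E(G)$. Either $G'$ does not contain $U_m$, or $G'=W_j$ for some $j<i$. In both cases $g\in I_{G'}^{E(G)}\subseteq I_G^{E(G)}$. The last ideal has the form $J\otimes\Sym(C)$ for a homogeneous ideal $J$ of $\Sym(W)$, so it also contains $\ini(g)$. As this holds for all $G\subsetneq W$, we have $\ini(g)\in Z\otimes\Sym(C)$.

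Now suppose that $G\supseteq W$, so that $G=W\oplus(G\cap C)$ and $g\in I_G^{E(G)-1}$. Take as variables a basis of $W$ and a basis of $C$ that extends a basis of $G\cap C$. Each monomial of $\ini(g)$ has exactly $h$ factors from $W$, so it has at least $E(G)-1-h=E(G)-E(W)$ factors from $G\cap C$. Applying \eqref{dec} to $E/W$ gives $\ini(g)\in\Sym^h(W)\otimes P(E/W)$. Together with the previous paragraph, this shows that $\ini(g)\in Z\otimes P(E/W)$.

For the reverse inclusion, let $z\in Z$. Choose $u_t\in U_t$ for each $t$ with $U_t\not\subseteq W$, and let $u$ be the product of these linear forms. The images $\bar u$ of such products in $S/I_W$ generate $P(E/W)$. For every subspace $G$ we have $u\in I_G^{E(G)-E(G\cap W)}$. If $G\not\supseteq W$, then $z\in I_{G\cap W}^{E(G\cap W)}$, so $zu\in I_G^{E(G)}$. If $G\supseteq W$, then $z\in I_G^h$, so $zu\in I_G^{E(G)-1}=I_G^{E'(G)}$. Thus $zu\in P(E')$ by \eqref{dec}. None of $W_1,\dots,W_{i-1}$ contains $W$, so in fact $zu\in P_{i-1}$. Since $\ini(zu)=z\otimes\bar u$ and $\ini$ is $S$-linear, the reverse inclusion follows.
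\end{proof}

Castelnuovo--Mumford regularity and free resolutions of ideals of subspace arrangements are studied in \cite{ch,ds,ct}. We need a version of regularity that is adapted to $Q$th powers. Let $v_1,\dots,v_N$ be a basis of $V$, and let $V^{[Q]}$ be the ideal $(v_1^Q,\dots,v_N^Q)$. For a finitely generated graded $S$-module $M$, let $H_i(M)$ be the $i$th homology of the Koszul complex
\[
M\otimes\textstyle\bigwedge(\xi_1,\dots,\xi_N),\qquad \partial\xi_j=v_j^Q.
\]
We give each $\xi_j$ degree $Q$, so $\partial$ preserves degrees. Each $H_i(M)$ is a finite-dimensional graded space, and $H_0(M)=M/V^{[Q]}M$. Define
\[
\theta_V(M)=\max\{w-Qi: H_i(M)\text{ is nonzero in degree }w\},
\]
with $\max\emptyset=-\infty$. Because $Q$ is a power of the characteristic, a change of basis of $V$ transforms $v_1^Q,\dots,v_N^Q$ by an invertible matrix over $K$. So $V^{[Q]}$ and $\theta_V$ do not depend on the basis.

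\begin{lem}\label{theta}
The function $\theta_V$ has the following properties.
\begin{enumerate}
\item[(a)] $\theta_V(S)=(Q-1)N$.
\item[(b)] If $I_WM=0$, then $\theta_V(M)=\theta_{V/W}(M)$.
\item[(c)] If $0\to M'\to M\to M''\to0$ is an exact sequence of graded modules, then
\[
\theta_V(M)\le\max\{\theta_V(M'),\theta_V(M'')\},\qquad
\theta_V(M')\le\max\{\theta_V(M),\theta_V(M'')+Q\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The $v_j^Q$ form a regular sequence, so $H_i(S)=0$ for $i>0$. The top degree of $S/V^{[Q]}$ is $(Q-1)N$, which gives (a).

For (b), choose a basis of $V$ that extends a basis of $W$. The Koszul complex for $V$ is then the tensor product of the Koszul complex for $V/W$ and an exterior algebra with zero differential. Each generator of this exterior algebra adds $1$ to $i$ and $Q$ to $w$, so it does not change $w-Qi$.

Both inequalities in (c) follow from the long exact sequence
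\[
\cdots\to H_{i+1}(M'')\to H_i(M')\to H_i(M)\to H_i(M'')\to\cdots,
\]
whose maps preserve degrees.
\end{proof}

Define the \emph{score} of a chain $0=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_j$ of flats of $E$ to be
\[
E(G_j)-(Q-1)(\dim G_j-j).
\]
Let $\delta(E)$ be the maximum score. We allow $j=0$, so $\delta(E)\ge0$. The next lemma is the heart of the proof.

\begin{lem}\label{key}
If $\delta(E)\le Q-1$, then $P(E)\not\subseteq V^{[Q]}$.
\end{lem}

\begin{proof}
We prove by induction on $m$, for all $V$ and all $E$, that
\begin{align}
\theta_V(S/P(E))+Q&\le(Q-1)N+\delta(E),\label{i1}\\
\theta_V(P(E))&\le(Q-1)N+\delta(E).\label{i2}
\end{align}
By Lemma \ref{theta}(a) and (c) and the fact that $\delta(E)\ge0$, inequality \eqref{i1} implies \eqref{i2}. If $m=0$, then $S/P(E)=0$ and \eqref{i1} holds.

Let $m\ge1$. By Lemma \ref{theta}(c), it is enough to prove \eqref{i1} with $S/P(E)$ replaced by $S/P(E')$ and by each of the modules $P_{i-1}/P_i$ from Lemma \ref{filt}. For $S/P(E')$ this follows from the induction hypothesis, since $\delta(E')\le\delta(E)$.

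Now let $W=W_i$. The list $E/W$ has fewer than $m$ members. By Lemma \ref{filt}, Lemma \ref{theta}(b), and \eqref{i2} for $E/W$,
\begin{align*}
\theta_V(P_{i-1}/P_i)+Q&\le E(W)-1+(Q-1)(N-\dim W)+\delta(E/W)+Q\\
&=(Q-1)N+\big[E(W)-(Q-1)(\dim W-1)+\delta(E/W)\big].
\end{align*}
Take a chain of flats of $E/W$ with score $\delta(E/W)$. The preimages of its members in $V$ are flats of $E$, starting with $W$. Putting $0$ in front of them gives a chain of flats of $E$ with one more step, and its score is the expression in brackets. So that expression is at most $\delta(E)$, which completes the induction.

Finally, suppose that $P(E)\subseteq V^{[Q]}$. Then $H_0(S/P(E))=S/V^{[Q]}$ is nonzero in degree $(Q-1)N$. So $\theta_V(S/P(E))\ge(Q-1)N$, and \eqref{i1} gives $\delta(E)\ge Q$.
\end{proof}

We return to sequences of vectors. Call a polynomial in $K[z_1,\dots,z_n]$ \emph{$Q$-good} if it is not in $(z_1^Q,\dots,z_n^Q)$, that is, if it has a monomial with all exponents less than $Q$. A divisor of a $Q$-good polynomial is $Q$-good. For $x_t\in K^n$, let $\ell_t(z)=z\cdot x_t$.

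\begin{lem}\label{split}
Let $d\ge2$, and let $x_1,\dots,x_m\in K^n$ be nonzero vectors with
\[
\x(W)\le(Q-1)\big((d-1)\dim W+1\big)
\]
for every subspace $W$. Then $\{1,\dots,m\}$ has a partition into sets $T_1,\dots,T_d$, possibly empty, such that each $\prod_{t\in T_i}\ell_t$ is $Q$-good.
\end{lem}

\begin{proof}
Take $d$ copies $z^{(1)},\dots,z^{(d)}$ of the variables. Let $V=K^n\otimes K^d$ be the space of linear forms in all $nd$ variables, and let $U_t=x_t\otimes K^d$ be the span of $\ell_t(z^{(1)}),\dots,\ell_t(z^{(d)})$. Every flat of $E=(U_1,\dots,U_m)$ has the form $W\otimes K^d$, and $E(W\otimes K^d)=\x(W)$. A chain of flats ending at $W\otimes K^d$ has at most $\dim W$ steps, so its score is at most
\[
\x(W)-(Q-1)(d\dim W-\dim W)\le Q-1.
\]
By Lemma \ref{key}, $P(E)\not\subseteq V^{[Q]}$. The ideal $P(E)$ is generated by the products $\prod_{i=1}^d\prod_{t\in T_i}\ell_t(z^{(i)})$ over all partitions. So one of these products is not in $V^{[Q]}$, and each of its $d$ factors is $Q$-good.
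\end{proof}

To combine two parts, we use the idea from \cite{at} of raising one of them to a power of the characteristic.

\begin{lem}\label{frob}
If $g$ and $h$ are $Q$-good, then $gh$ is $Q^2$-good.
\end{lem}

\begin{proof}
It suffices to show that $gh^Q$ is $Q^2$-good. Write $g=\sum_\alpha z^\alpha g_\alpha(z_1^Q,\dots,z_n^Q)$, where $\alpha$ ranges over $\{0,\dots,Q-1\}^n$. Since $g$ is $Q$-good, some $g_\alpha$ has a nonzero constant term, so it is a unit modulo $(z_1^Q,\dots,z_n^Q)$. Also $h^Q=\tilde h(z_1^Q,\dots,z_n^Q)$, where $\tilde h$ has the same monomials as $h$. Therefore $g_\alpha\tilde h$ is $Q$-good, and it has a monomial $z^\beta$ with all exponents less than $Q$. The coefficient of $z^{\alpha+Q\beta}$ in $gh^Q$ equals the coefficient of $z^\beta$ in $g_\alpha\tilde h$, and all entries of $\alpha+Q\beta$ are less than $Q^2$.
\end{proof}

The Combinatorial Nullstellensatz \cite{alon} implies that a polynomial over $\F_q$ does not vanish on all of $\F_q^n$ if its homogeneous part of top degree is $q$-good. With this we obtain the main result.

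\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{split} with $K=\F_q$ and $d=2$, and Lemma \ref{frob}, the polynomial $g=\prod_t\ell_t$ is $Q^2$-good. The integer $L=q/Q^2$ is a power of the characteristic, possibly $1$, so the monomials of $g^L$ are the $L$th powers of the monomials of $g$. Thus $g^L$ is $q$-good. The top-degree part of
\[
\prod_{t=1}^m\prod_{y\in B_t}(\ell_t(z)-y)
\]
is $\prod_t\ell_t^{|B_t|}$, which divides $g^L$. So this polynomial is nonzero at some $a\in\F_q^n$, and then $a\cdot x_t\notin B_t$ for all $t$. Taking $B_t$ to consist of the guess in round $t$ shows that the adversary can answer \emph{no} in every round.
\end{proof}

\section{Mistake bounds, critical numbers, and covers}\label{s:cons}

The lower bound in \eqref{kappa} is Theorem \ref{main} with $Q=p^{\lfloor s/2\rfloor}$. For the upper bound, let $\x$ have one nonzero vector from each one-dimensional subspace of $\F_p^{s+1}$, and view these vectors in $\F_q^{s+1}$. The coordinates of any $a\in\F_q^{s+1}$ are linearly dependent over $\F_p$, so a learner who always guesses $0$ is right at least once. A subspace of dimension $j$ contains at most $1+p+\dots+p^{j-1}$ of the inputs. Hence the density is $(1+p+\dots+p^s)/(s+1)<2q/(s+1)$.

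Projective geometries also give the lower bound for critical numbers.

\begin{proof}[Proof of Theorem \ref{crit}]
Let $e=\lceil\log_q(k+1)\rceil$ and $Q=q^e$, so that $q^{e-1}\le k\le Q-1$. A union of $k$ independent sets in $\F_q^n$ is still such a union in $\F_{Q^2}^n$, so its density there is at most $Q-1$. By Theorem \ref{main} over $\F_{Q^2}$, there is an $a\in\F_{Q^2}^n$ such that $a\cdot x\neq0$ for each of the given vectors $x$. The map $x\mapsto a\cdot x$ from $\F_q^n$ to $\F_{Q^2}\cong\F_q^{2e}$ is $\F_q$-linear. So the critical number is at most $2e$.

For the lower bound, take one nonzero vector from each one-dimensional subspace of $\F_q^e$. A linear map that is nonzero on all of them is injective, so the critical number is $e$. A subspace of dimension $j$ contains $1+q+\dots+q^{j-1}\le jk$ of these vectors, so they form a union of $k$ independent sets.
\end{proof}

In particular, a Cayley graph on $\F_q^n$ whose generators form a union of $k$ independent sets has chromatic number at most $(qk)^2$, because the linear map in the proof is a proper coloring. Next we extend the theorem of Alon and Tarsi to many matrices and to large forbidden sets.

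\begin{cor}
Let $q$ be a power of the prime $p$ with $q\ge(pk)^2$, and let $A_1,\dots,A_k$ be invertible $n\times n$ matrices over $\F_q$. For any sets $B_{ij}\subseteq\F_q$ of size at most $q/(pk)^2$, there is an $a\in\F_q^n$ with $(A_ia)_j\notin B_{ij}$ for all $i$ and $j$.
\end{cor}

\begin{proof}
Let $Q$ be the least power of $p$ that exceeds $k$, so $Q\le pk$. The rows of the matrices form a sequence of density $k\le Q-1$, so Theorem \ref{main} applies.
\end{proof}

For the remaining results on mistake bounds and covers, we need to apply Theorem \ref{main} after the hidden function has been fixed on a subspace. Let $W^\perp=\{b: b\cdot w=0\text{ for all }w\in W\}$.

\begin{lem}\label{quot}
Let $q$ and $Q$ be as in Theorem \ref{main}, let $W$ be a subspace of $\F_q^n$, and let $T$ be a set of indices $t$ with $x_t\notin W$. Suppose that each subspace $G\supseteq W$ contains $x_t$ for at most $(Q-1)(\dim G-\dim W+1)$ indices $t\in T$. Then for any $a\in\F_q^n$ and any $y_t\in\F_q$, there is an $a'\in a+W^\perp$ with $a'\cdot x_t\ne y_t$ for all $t\in T$.
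\end{lem}

\begin{proof}
Apply Theorem \ref{main} to the images of the $x_t$ in $\F_q^n/W$, whose dual space is $W^\perp$. It gives $b\in W^\perp$ with $b\cdot x_t\neq y_t-a\cdot x_t$ for all $t\in T$. Let $a'=a+b$.
\end{proof}

The following bound replaces the factor $\Omega(\log q)$ that follows from \cite{npt2} by a power of $q$.

\begin{thm}
Let $q=p^s$ with $s\ge2$. Every irredundant cover of $\F_q^n$ by affine hyperplanes whose normals span $\F_q^n$ has more than $(p^{\lfloor s/2\rfloor}-1)(n+1)$ members.
\end{thm}

\begin{proof}
Let $Q=p^{\lfloor s/2\rfloor}$, and let the hyperplanes be $\{a:a\cdot x_t=y_t\}$ for $1\le t\le m$. Choose $W$ to maximize $\x(W)-(Q-1)\dim W$. By Theorem \ref{main}, the maximum exceeds $Q-1$. So it suffices to show that $W=\F_q^n$.

If not, then some normal lies outside $W$. Since the cover is irredundant, there is a point $a$ that avoids every hyperplane whose normal lies in $W$. All points of $a+W^\perp$ avoid these hyperplanes too. By the choice of $W$, we have $\x(G)-\x(W)\le(Q-1)(\dim G-\dim W)$ for all $G\supseteq W$. So Lemma \ref{quot} gives a point of $a+W^\perp$ that avoids the remaining hyperplanes, a contradiction.
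\end{proof}

Now we bound the number of mistakes on an arbitrary sequence. For $\lambda\ge0$, define
\[
\rho_\lambda(\x)=\min_W\big(m-\x(W)+\lambda\dim W\big).
\]
When $\lambda$ is an integer, the matroid union theorem says that this is the length of a longest subsequence that is a union of $\lambda$ independent sets. In particular, $\opts(\x)=\rho_1(\x)$. Only the first lower bound in the next theorem uses Section \ref{s:proof}. The other two bounds come from classical arguments, and they determine $\optb(\x)$ within a factor of $O(\log q)$.

\begin{thm}
Let $q=p^s$ with $s\ge1$, and let $Q=p^{\lfloor s/2\rfloor}$. For every sequence $\x$ of nonzero vectors in $\F_q^n$,
\[
\max\left\{\rho_{Q-1}(\x),\ \tfrac12\rho_{q-1}(\x)\right\}\le\optb(\x)\le\rho_{q\ln q}(\x).
\]
\end{thm}

\begin{proof}
For the upper bound, fix a subspace $W$. The learner keeps a list of the linear functions on $W$ that are consistent with the answers for inputs in $W$. On such an input it guesses a most common value, so a mistake removes at least a $1/q$ fraction of the list. The list starts with $q^{\dim W}$ members, so there are at most $(q\ln q)\dim W$ mistakes on inputs in $W$. There are at most $m-\x(W)$ other mistakes.

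For the lower bounds, the adversary says \emph{no} whenever this is consistent. Let $y_t$ be the guess in round $t$, and let $M$ be the set of rounds with a mistake. A \emph{yes} is given only when it is forced, so it excludes no functions. Hence the set of functions consistent with all of the answers is
\[
R=\{a: a\cdot x_t\ne y_t\text{ for all }t\in M\}.
\]
This set is nonempty, and $a\cdot x_t=y_t$ for all $a\in R$ and $t\notin M$. Fix $a\in R$.

The first lower bound is trivial if $s=1$, so suppose that $s\ge2$. Let $\mu(W)$ be the number of $t\in M$ with $x_t\in W$, and choose $W$ to maximize $\mu(W)-(Q-1)\dim W$. Then $\mu(W)\ge(Q-1)\dim W$, and $\mu(G)-\mu(W)\le(Q-1)(\dim G-\dim W)$ for all $G\supseteq W$. Suppose that $x_u\notin W$ for some $u\notin M$. Since $Q-1\ge1$, Lemma \ref{quot} applies with $T=\{t\in M:x_t\notin W\}\cup\{u\}$. It gives $a'\in R$ with $a'\cdot x_u\neq y_u$, which is impossible. So every round with $x_t\notin W$ is in $M$, and
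\[
|M|=m-\x(W)+\mu(W)\ge\rho_{Q-1}(\x).
\]

For the second lower bound, let $W$ be the span of the $x_t$ with $t\notin M$. Then $|M|\ge m-\x(W)$ and $R\subseteq a+W^\perp$. If $C$ is a complement of $W^\perp$, then the hyperplanes from the rounds in $M$ cover every point of $a+C$ except $a$. By the theorem of Jamison \cite{jam} and Brouwer and Schrijver \cite{bs}, covering all but exactly one point of $\F_q^r$ takes at least $(q-1)r$ affine hyperplanes. Since $\dim C=\dim W$, we have $|M|\ge(q-1)\dim W$. Adding the two inequalities gives $2|M|\ge\rho_{q-1}(\x)$.
\end{proof}

Although Theorem \ref{main} excludes prime fields, Lemma \ref{split} does not. With $Q=q$ and the Combinatorial Nullstellensatz, it gives the following.

\begin{cor}
Let $q$ be any prime power and $d\ge2$. Every sequence of nonzero vectors in $\F_q^n$ with density at most $(d-1)(q-1)$ can be partitioned into $d$ subsequences so that, in the game on any one subsequence, the adversary can answer \emph{no} in every round.
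\end{cor}

This fails for $d(q-1)+1$ copies of one vector, so the bound on the density is asymptotically sharp as $d\to\infty$.

It remains open to close the gap in \eqref{kappa}. Our proof loses a square root in Lemma \ref{frob}, where the two parts of the sequence are combined. We conjecture that $\kappa(p^s)=\Theta(p^s/s)$ for each fixed prime $p$. This would remove the factor $2$ from Theorem \ref{crit}, up to a term of lower order.

\end{document}
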